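\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\mathscr{L}}
\newcommand{\eqL}{\stackrel{\mathscr{L}}{=}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{All Limit Laws for the Size of an Exponential Histogram, and the Data That Produce Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Up to rounding and a change of units, the size of an exponential histogram is the sample range of the logarithms of its inputs. \citet{L24} proves that size is asymptotically Gumbel for exponential and for Pareto inputs. We allow an arbitrary input distribution and arbitrary centering and scaling, find every non-degenerate limit law, and give a necessary and sufficient condition for each. The main step is a converse to the classical limit theorem for the sample range: if the range converges, then so do both extremes, on the same scale, though one of the two limits may be constant. In particular, size is asymptotically Gumbel if and only if one extreme is Gumbel and the other is negligible. We also find all inputs for which the true, integer-valued size approaches a rounded Gumbel law. Pareto inputs are among them and exponential inputs are not.
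\end{abstract}

\section{Introduction}\label{sec:intro}

A monitoring system often receives more measurements than it can keep. If its users ask only for quantiles, it can store an exponential histogram in place of the data. Given a ratio $\rho>1$ and positive inputs $X_1,\ldots,X_n$, the histogram records how many inputs fall in each bin $(\rho^{k-1},\rho^k]$, $k\in\mathbb{Z}$. These counts locate every sample quantile to within relative error $(\rho-1)/(\rho+1)$, and two histograms merge by addition \citep{MRL19}.

Accuracy is thus settled in advance, but memory depends on the data. With $X_{(1)}$ and $X_{(n)}$ the smallest and largest inputs, the array of counts has length
\[
S_n\coloneqq\lceil\log_\rho X_{(n)}\rceil-\lceil\log_\rho X_{(1)}\rceil+1 .
\]
As in \citet{L24}, \emph{size} refers to the unrounded version
\[
M_n\coloneqq1+\frac{W_n}{\log\rho},\qquad\text{where }W_n\coloneqq\log X_{(n)}-\log X_{(1)},
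\]
which satisfies $|S_n-M_n|<1$. We ask when size has a limit law and what that law can be. Throughout, $X,X_1,X_2,\ldots$ are i.i.d.\ and positive. We assume nothing else about them.

\subsection{The Two Tails of a Data Distribution}\label{subsec:tails}

The histogram grows toward zero as well as toward infinity, so we track both tails. Let $Q(u)\coloneqq\inf\{z:\Pr(\log X\le z)\ge u\}$ for $0<u<1$, and put
\[
q_+(u)\coloneqq Q(1-u),\qquad q_-(u)\coloneqq-Q(u),\qquad d_n\coloneqq q_+(1/n)+q_-(1/n).
\]
Both $q_+$ and $q_-$ are nonincreasing. For $x>0$ define
\[
h_\xi(x)\coloneqq\frac{x^{-\xi}-1}{\xi}\quad(\xi\ne0),\qquad h_0(x)\coloneqq-\log x .
\]
If $E\sim\mathrm{Exp}(1)$, then $h_\xi(E)$ has the extreme value law of index $\xi$. It is of Fr\'echet, Gumbel or Weibull type according as $\xi$ is positive, zero or negative.

We say that $X$ has \emph{right index} $\beta_+\in(0,\infty]$ if
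\[
\lim_{t\to\infty}\frac{\Pr(X>tx)}{\Pr(X>t)}=x^{-\beta_+}\qquad\text{for all }x>1,
\]
where $x^{-\infty}=0$ and $0/0=0$. The \emph{left index} $\beta_-$ of $X$ is the right index of $1/X$. For example, $(\beta_+,\beta_-)$ is $(\infty,1)$ for $\mathrm{Exp}(\lambda)$ and $(\beta,\infty)$ for $\mathrm{Pareto}(\nu,\beta)$.

\subsection{Our Contributions}\label{subsec:contrib}

\citet{MRL19} bound the space needed for inputs with exponentially decaying tails. \citet{L24} computes $\Law(M_n)$ for $\mathrm{Exp}(\lambda)$ and $\mathrm{Pareto}(\nu,\beta)$ inputs, chosen as representatives of light and heavy tails. Propositions 2.3 and 2.7 of that paper give a Gumbel limit in each case.

Since $W_n$ is a sample range, older work also applies. \citet{Gn43} classifies the limit laws of a single extreme. \citet{Gu47} obtains the limit of the range as a convolution of two extreme value laws. The closest earlier work is \citet{H74}, which treats the range when the extremes lie in domains of attraction, the outcome depending on how their scales compare; see also \citet[Chapter~2]{Ga87}.\footnote{We could not consult the text of \citet{H74} and describe it from memory of the later literature. None of our proofs relies on it.} This theory passes from the extremes to the range. We know of no earlier proof that the range cannot converge in any other way, or that it has no other limit laws. We prove the following.

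\begin{enumerate}
\item Theorem~\ref{thm:main} gives all limit laws of $W_n$ and their exact domains of attraction, with no hypothesis on either extreme. Because $\log X$ is arbitrary, the theorem covers the range of any real i.i.d.\ sample. Its sufficiency half is classical, and our contribution is necessity.
\item Corollaries~\ref{cor:gumbel} and~\ref{cor:fixed} replace the two Gumbel examples of \citet{L24} with necessary and sufficient conditions.
\item Theorem~\ref{thm:round} gives a necessary and sufficient condition for $S_n$ to approach a rounded Gumbel law. Here the two examples behave differently.
\end{enumerate}

Some of our tools are familiar. Subsequential limits of extremes are studied by \citet{HR79}. Comparing such limits across sample sizes by convergence of types is the usual route to extreme value laws. \citet{AGLLS26} take this route for sums of records, and they use stochastic ordering to exclude a change of scale, as we do in Proposition~\ref{prop:selfsim}. The first step of Proposition~\ref{prop:curved} is standard reasoning about infimal convolutions \citep{Ro70}. The new difficulty is to recover two unknown tails from the law of one sum, which Theorem~\ref{thm:rigid} does.

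Section~\ref{sec:size} states the results on size, Section~\ref{sec:rigid} separates the two tails, and Section~\ref{sec:round} treats $S_n$. Section~\ref{sec:concl} collects examples. Longer proofs are in the appendices, and notation is in Table~\ref{tab:conv}.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\textsc{Symbol} & \textsc{Meaning}\\\hline
$E_1,E_2$ & Independent $\mathrm{Exp}(1)$ variables\\
$G_1,G_2$ & The $\mathrm{Gumbel}(0,1)$ variables $-\log E_1$, $-\log E_2$\\
$U$ & A $\mathrm{Uniform}(0,1)$ variable\\
$\Law(A)$, $\eqL$, $\Longrightarrow$ & Law of $A$, equality in law, convergence in law\\
$A$ has the type of $B$ & $A\eqL aB+b$ for some $a>0$ and $b\in\R$\\
$d_{\mathrm{TV}}(A,B)$ & Total variation distance between $\Law(A)$ and $\Law(B)$
\end{tabular}
\caption{Notation.}\label{tab:conv}
\end{table}

\section{Size}\label{sec:size}

As $M_n$ is an affine function of $W_n$, we state most results for $W_n$.

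\subsection{The General Setting}

\begin{thm}\label{thm:main}
For any distribution of $X>0$ and any constants $a_n>0$, the following are equivalent.
\begin{enumerate}
\item For some constants $b_n$, the variables $(W_n-b_n)/a_n$ converge in law to a non-degenerate limit.
\item There are $\xi\in\R$ and $c_+,c_-\ge0$ with $c_++c_->0$ such that, for both signs,
\begin{equation}\label{eq:cond}
\lim_{n\to\infty}\frac{q_\pm(x/n)-q_\pm(1/n)}{a_n}=c_\pm h_\xi(x)\qquad\text{for all }x>0 .
\end{equation}
\end{enumerate}
When they hold,
\begin{equation}\label{eq:limit}
\frac{W_n-d_n}{a_n}\Longrightarrow c_+h_\xi(E_1)+c_-h_\xi(E_2),
\end{equation}
and the limit in part 1 is a translate of this one. The limit law alone determines $\xi$ and the unordered pair $\{c_+,c_-\}$.
\end{thm}
\begin{proof}
Appendix~\ref{app:size} deduces this from Theorem~\ref{thm:rigid}.
\end{proof}

When $c_+>0$, condition \eqref{eq:cond} for $q_+$ is the usual criterion for $\log X_{(n)}$ to have an extreme value limit of index $\xi$ on the scale $a_n$ \citep[\S1.1]{HF06}. When $c_+=0$, it says that $(\log X_{(n)}-q_+(1/n))/a_n\to0$ in probability, and we call this extreme \emph{negligible}. The same remarks apply to $q_-$ and $-\log X_{(1)}$. Every law in \eqref{eq:limit} occurs: take $q_\pm(u)=c_\pm h_\xi(2u)$ for $u<1/2$ and $a_n=(n/2)^\xi$.

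\subsection{The Gumbel Setting}

\begin{cor}\label{cor:gumbel}
We have $(W_n-b_n)/a_n\Longrightarrow\mathrm{Gumbel}(0,1)$ for some $b_n$ if and only if \eqref{eq:cond} holds with $\xi=0$ and $\{c_+,c_-\}=\{0,1\}$.
\end{cor}
\begin{proof}
These parameters give $\mathrm{Gumbel}(0,1)$ in \eqref{eq:limit}. By the last sentence of Theorem~\ref{thm:main}, no others give a translate of it.
\end{proof}

In both examples of \citet{L24}, size converges after centering alone. We can describe all such inputs through their tail indices.

\begin{cor}\label{cor:fixed}
There are $b_n$ for which $M_n-b_n$ has a non-degenerate limit law if and only if $X$ has indices $\beta_+,\beta_-\in(0,\infty]$, not both infinite. In that case, with $1/\infty=0$,
\[
W_n-d_n\Longrightarrow\frac{G_1}{\beta_+}+\frac{G_2}{\beta_-}
\qquad\text{and}\qquad
\frac{M_n}{\log_\rho n}\to\frac1{\beta_+}+\frac1{\beta_-}\ \text{ in probability}.
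\]
The limit law is Gumbel if and only if exactly one index is finite.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} with $a_n=1$. Suppose \eqref{eq:cond} holds, and choose a sign with $c_\pm>0$. Then $q_\pm(1/(4n))-q_\pm(1/(2n))$ tends both to $c_\pm h_\xi(1/2)$ and to $c_\pm\{h_\xi(1/4)-h_\xi(1/2)\}$. For $\xi\ne0$ this would give $(2^\xi-1)^2=0$, so $\xi=0$.

By monotonicity, \eqref{eq:cond} with $a_n=1$ and $\xi=0$ says exactly that $t\mapsto\exp q_\pm(1/t)$ is regularly varying with index $c_\pm$. Apart from their values at jumps, these two functions are the generalized inverses of $1/\Pr(X>\cdot)$ and $1/\Pr(1/X>\cdot)$. An unbounded nondecreasing function is regularly varying with index $c\in[0,\infty]$ if and only if its inverse is regularly varying with index $1/c$ \citep[Proposition~0.8]{R87}. If $q_\pm$ is bounded above, then $c_\pm=0$ and $\beta_\pm=\infty$. So the condition is equivalent to $\beta_\pm=1/c_\pm$.

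The first limit is now \eqref{eq:limit}. The second follows because regular variation gives $q_\pm(1/n)/\log n\to c_\pm$. The last claim is Corollary~\ref{cor:gumbel} with $a_n$ constant.
\end{proof}

Thus the weight of the right tail does not decide whether size is Gumbel. Subtracting $1$ from $\mathrm{Pareto}(1,\beta)$ data leaves $\beta_+$ unchanged, but it makes $\beta_-=1$ and so removes the Gumbel limit.

\section{Rigidity}\label{sec:rigid}

A limit law for the range does not by itself identify the two summands. For instance, let $0<\alpha<1$, and let $Z>0$ be independent of $G_1$ with $\E e^{-tZ}=\exp(-t^\alpha)$. Then $\alpha G_1+\alpha\log Z$ is again $\mathrm{Gumbel}(0,1)$. We therefore use all the sample sizes $\lfloor\lambda n\rfloor$, $\lambda>0$, at once. For monotone $f,g:(0,\infty)\to\R$ and $\lambda,x>0$, write
\begin{equation}\label{eq:RY}
R_\lambda\coloneqq f(E_1/\lambda)+g(E_2/\lambda),\qquad Y_x\coloneqq f(xU)+g(x(1-U)).
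\end{equation}
Let $Y\coloneqq Y_1$, and let $H_\lambda$ be the CDF of $R_\lambda$.

\begin{thm}\label{thm:rigid}
Let $f,g$ be nonincreasing and not both constant. Suppose that every $R_\lambda$ has the type of $R_1$. Then there are $\xi\in\R$ and $c_+,c_-\ge0$ such that $f-c_+h_\xi$ and $g-c_-h_\xi$ are constant. Moreover, $\Law(R_1)$ determines $\xi$ and $\{c_+,c_-\}$.
\end{thm}

The proof occupies this section. We begin with the lower tail of $R_\lambda$, whose dependence on $\lambda$ is the same for all $f$ and $g$.

\begin{lem}\label{lem:lower}
Let $f,g$ be nonincreasing and $\ell\coloneqq f(\infty)+g(\infty)\ge-\infty$. For $r>\ell$ put $D(r)\coloneqq\inf\{x+y:f(x)+g(y)\le r\}$. Then
\begin{equation}\label{eq:sandwich}
e^{-\lambda D(r)}\le H_\lambda(r)\le(1+\lambda D(r))\,e^{-\lambda D(r)} .
\end{equation}
If $H_1(r)\to0$ as $r\downarrow\ell$, then $\log H_\lambda(r)/\log H_1(r)\to\lambda$ as $r\downarrow\ell$.
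\end{lem}
\begin{proof}
If $f(x)+g(y)\le r$, then $R_\lambda\le r$ on $\{E_1\ge\lambda x,\,E_2\ge\lambda y\}$. Conversely, $R_\lambda\le r$ implies $E_1+E_2\ge\lambda D(r)$. This proves \eqref{eq:sandwich}. If $H_1(r)\to0$, then $D(r)\to\infty$, and so $-\log H_\lambda(r)\sim\lambda D(r)$.
\end{proof}

The lemma pins down the affine maps that relate the $R_\lambda$. Conditioning on $E_1+E_2$ then gives an identity on each segment $\{(y,x-y):0<y<x\}$.

\begin{prop}\label{prop:selfsim}
Under the hypotheses of Theorem~\ref{thm:rigid}, and after subtracting a constant from $f$, there is $\xi\in\R$ such that one of the following holds.
\begin{enumerate}
\item $\xi>0$, $f(\infty)+g(\infty)=0$, and $Y_x\eqL x^{-\xi}Y$ for all $x>0$.
\item $\xi<0$, $f(0+)+g(0+)=0$, and $Y_x\eqL x^{-\xi}Y$ for all $x>0$.
\item $\xi=0$, and there is $\sigma>0$ with $Y_x\eqL Y-\sigma\log x$ for all $x>0$.
\end{enumerate}
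The constant, $\xi$, $\sigma$ and $\Law(Y)$ depend only on $\Law(R_1)$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

\subsection{The Curved Setting}

When $\xi\ne-1$, an edge of the support of $Y_x$ typically traces a strictly convex or strictly concave curve as $x$ varies. This curve and the probability near it suffice to recover $f$ and $g$.

\begin{prop}\label{prop:curved}
Let $f,g$ be both nonincreasing, or both nondecreasing and nonnegative. Suppose that $Y_x\eqL k(x)+x^{-\xi}V$ for all $x>0$, where $\essinf V=0$ and $k''(x)=Cx^{-\xi-2}$ with $C>0$. Then there is $\theta\in[0,1]$ satisfying
\begin{equation}\label{eq:theta}
\theta(1-\theta)=\frac C8\lim_{\epsilon\downarrow0}\frac{\Pr(V\le\epsilon)^2}{\epsilon}
\end{equation}
for which the following hold.
\begin{enumerate}
\item If $\theta>0$, then $f(y)-\theta k(y/\theta)$ is constant in $y$.
\item If $\theta=0$, then $f(0+)$ is finite and $f(y)\ge f(0+)+k'(x)y$ for all $x,y>0$.
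\end{enumerate}
The same statements hold for $g$, with $1-\theta$ in place of $\theta$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:rigid}. The last step there uses Cram\'er's theorem on factors of the normal law.
\end{proof}

\subsection{The Flat Setting}

When $\xi=-1$, both edges are straight lines and we need a different argument.

\begin{prop}\label{prop:flat}
Let $f,g$ be nonincreasing with $f(0+)=g(0+)=0$, and suppose that $Y_x\eqL xY$ for all $x>0$. Then $f$ and $g$ are linear. Their slopes are $\essinf Y$ and $2\E Y-\essinf Y$, in some order.
\end{prop}
\begin{proof}
Appendix~\ref{app:rigid} shows that otherwise $Y$ would have infinite density at every point of an interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Normalize $f$ as in Proposition~\ref{prop:selfsim}. If $\xi<0$, also move a constant from $f$ to $g$ so that $f(0+)=g(0+)=0$.

\emph{Case $\xi>-1$.} Let $y_*\coloneqq\essinf Y$, which is finite because $Y\ge f(1)+g(1)$. If $\xi>0$, then $0\le f(x)+g(x)\le y_*x^{-\xi}$ and $f+g$ is not constant, so $y_*>0$. If $\xi<0$, then $Y\le0$ and $Y$ is not almost surely zero, so $y_*<0$. Put $a\coloneqq\xi y_*$ if $\xi\ne0$ and $a\coloneqq\sigma$ if $\xi=0$. Then $a>0$, and $k(x)\coloneqq\essinf Y_x$ equals $ah_\xi(x)$ plus a constant. Proposition~\ref{prop:curved} applies with $V=Y-y_*$ and $C=a(1+\xi)$. It gives the conclusion with
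\[
c_+=a\theta^{1+\xi},\qquad c_-=a(1-\theta)^{1+\xi}.
\]
This includes $\theta=0$: since $k'(x)\to0$ as $x\to\infty$, we then have $f\ge f(0+)$, so $f$ is constant. The case $\theta=1$ is symmetric.

\emph{Case $\xi<-1$.} Let $y^*\coloneqq\essinf(-Y)\ge0$. If $y^*>0$, apply Proposition~\ref{prop:curved} to $-f,-g$ with $k(x)=y^*x^{-\xi}$ and $V=-Y-y^*$. Now $k'(x)\to\infty$, which excludes $\theta\in\{0,1\}$. We obtain $c_+=|\xi|y^*\theta^{1+\xi}$ and $c_-=|\xi|y^*(1-\theta)^{1+\xi}$.

If $y^*=0$, then $f$ or $g$ vanishes identically. Otherwise $f(x),g(x)<0$ for some $x$, and $-Y_{2x}\ge\min\{-f(x),-g(x)\}>0$. Say $g\equiv0$. Taking expectations gives $x^{-1}\int_0^xf=x^{-\xi}\E Y$. Hence $f(x)=(1-\xi)x^{-\xi}\E Y$ almost everywhere, and by monotonicity everywhere.

\emph{Case $\xi=-1$.} Since $h_{-1}(x)=1-x$, this is Proposition~\ref{prop:flat}.

Equation \eqref{eq:theta} determines $\{\theta,1-\theta\}$. So in each case $\{c_+,c_-\}$ is a function of $\xi$, $\sigma$ and $\Law(Y)$, and hence of $\Law(R_1)$.
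\end{proof}

\section{Rounding}\label{sec:round}

An implementation allocates $S_n$ counters, not $M_n$. The difference is less than one bin, but in the setting of Corollary~\ref{cor:fixed} the fluctuations are also of constant order.

\begin{prop}\label{prop:nolimit}
The variables $(S_n-b_n)/a_n$ converge to a given non-degenerate law if and only if $a_n\to\infty$ and $(M_n-b_n)/a_n$ converges to that law.
\end{prop}
\begin{proof}
As $|S_n-M_n|<1$, we need only show that convergence of $(S_n-b_n)/a_n$ forces $a_n\to\infty$. The inputs $\exp\lceil\log_\rho X_i\rceil$ have log-range $S_n-1$, so Theorem~\ref{thm:main} shows that the limit has no atoms. Suppose $a_n$ is bounded along a subsequence. By tightness, a bounded number of points in a fixed compact interval then carry half the mass of $(S_n-b_n)/a_n$. This produces an atom in the limit, a contradiction.
\end{proof}

On a constant scale, the natural substitute for a Gumbel limit is approximation by a rounded Gumbel variable.

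\begin{thm}\label{thm:round}
Fix $0<\beta<\infty$ and put $\sigma\coloneqq1/(\beta\log\rho)$. There are real $b_n$ with
\[
d_{\mathrm{TV}}\bigl(S_n,\lceil b_n+\sigma G_1\rceil\bigr)\to0
\]
if and only if one of the following holds, the limits being as $k\to\infty$.
\begin{enumerate}
\item $X$ is bounded away from zero, and $\Pr(X>\rho^{k+1})/\Pr(X>\rho^k)\to\rho^{-\beta}$.
\item $X$ is bounded above, and $\Pr(X\le\rho^{-k-1})/\Pr(X\le\rho^{-k})\to\rho^{-\beta}$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:round}. Sufficiency is essentially the approximation for discrete maxima in \citet{A70}. Necessity rests on Lemma~\ref{lem:lower}.
\end{proof}

For $M_n$ to be Gumbel, one extreme must be negligible. For $S_n$, one end of the histogram must stop moving altogether. Under $\mathrm{Exp}(\lambda)$ sampling both ends move forever, so the approximation fails for every $\sigma$ and every choice of $b_n$.

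\section{Conclusions}\label{sec:concl}

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
Input & $\xi$ & $a_n$ & Limit in \eqref{eq:limit} & $S_n$ rounded Gumbel?\\\hline
$\mathrm{Exp}(\lambda)$ & 0 & 1 & $G_2$ & no\\
$\mathrm{Pareto}(\nu,\beta)$ & 0 & 1 & $G_1/\beta$ & yes\\
$\mathrm{Uniform}(0,1)$ & 0 & 1 & $G_2$ & yes\\
$\mathrm{Pareto}(1,\beta)-1$ & 0 & 1 & $G_1/\beta+G_2$ & no\\
$|\mathrm{Cauchy}|$ & 0 & 1 & $G_1+G_2$ & no\\
$\exp(-\mathrm{Pareto}(1,1))$ & 1 & $n$ & $1/E_2-1$ & no
\end{tabular}
\caption{Examples of Theorems~\ref{thm:main} and~\ref{thm:round}.}\label{tab:ex}
\end{table}

Every non-degenerate limit law of histogram size is a weighted sum of two independent extreme value variables with a common index, up to a shift. One weight may vanish, and condition \eqref{eq:cond} says exactly which inputs lead to which law. Table~\ref{tab:ex} shows that the division into heavy and light tails predicts neither the limit nor the growth rate. The input in its last row is bounded, yet its histogram has size of order $n$.

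We have not treated rates of convergence or signed data. Signed data need two histograms, so their total size involves four extremes. We do not know whether Theorem~\ref{thm:rigid} extends to more than two functions.

\appendix

\section{Proofs for Section~\ref{sec:size}}\label{app:size}

For $n\ge2$ and $x>0$ define
\[
f_n(x)\coloneqq\frac{q_+(\min\{x/n,1/2\})-q_+(1/n)}{a_n},
\]
and define $g_n$ in the same way from $q_-$. These functions are nonincreasing and vanish at $x=1$. The next lemma connects them with $W_n$.

\begin{lem}\label{lem:compact}
\begin{enumerate}
\item Suppose that $f_n\to f$ and $g_n\to g$ almost everywhere along a subsequence, with $f,g$ finite and nonincreasing. Then, along it, $(W_{\lfloor\lambda n\rfloor}-d_n)/a_n\Longrightarrow R_\lambda$ for every $\lambda>0$.
\item Suppose that $(W_n-b_n)/a_n$ is tight. Then every subsequence has a further subsequence along which $e_n\coloneqq(d_n-b_n)/a_n$ has a finite limit and $f_n,g_n$ converge to finite nonincreasing functions at all continuity points of those functions.
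\end{enumerate}
\end{lem}
\begin{proof}
Write $\log X_i=Q(U_i)$ with $U_i$ i.i.d.\ uniform, and let $m=\lfloor\lambda n\rfloor$. In a sample of size $m$, the pair $(n(1-U_{(m)}),\,nU_{(1)})$ has density
\[
\frac{m(m-1)}{n^2}\Bigl(1-\frac{x+y}n\Bigr)^{m-2},\qquad x,y>0,\quad x+y<n .
\]
This tends to $\lambda^2e^{-\lambda(x+y)}$, so by Scheff\'e's lemma the pair converges in total variation to $(E_1/\lambda,E_2/\lambda)$. When the pair equals $(x,y)$ with $x,y\le n/2$, we have $(W_m-d_n)/a_n=f_n(x)+g_n(y)$. Hence
\[
d_{\mathrm{TV}}\bigl((W_m-d_n)/a_n,\ f_n(E_1/\lambda)+g_n(E_2/\lambda)\bigr)\to0,
\]
which gives part 1.

In part 2, it follows that $f_n(E_1)+g_n(E_2)+e_n$ is tight. This variable is at least $f_n(x)+e_n$ on $\{E_1\le x,E_2\le1\}$ and at most $f_n(x)+e_n$ on $\{E_1\ge x,E_2\ge1\}$. Both events have fixed positive probability, so $f_n(x)+e_n$ is bounded in $n$. Taking $x=1$ bounds $e_n$, and therefore $f_n(x)$ is bounded for each $x$. The same holds for $g_n$. Now apply Helly's selection theorem.
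\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:cond} gives \eqref{eq:limit} by Lemma~\ref{lem:compact}. So part 2 implies part 1.

Assume part 1, with limit law $H$. Take any subsequence along which $(e_n,f_n,g_n)\to(e,f,g)$ as in Lemma~\ref{lem:compact}. Along it,
\[
\frac{W_{\lfloor\lambda n\rfloor}-b_n}{a_n}\Longrightarrow R_\lambda+e
\qquad\text{and}\qquad
\frac{W_{\lfloor\lambda n\rfloor}-b_{\lfloor\lambda n\rfloor}}{a_{\lfloor\lambda n\rfloor}}\Longrightarrow H .
\]
In particular $R_1+e$ has law $H$. So $f,g$ are not both constant, and every $R_\lambda$ is non-degenerate. Two non-degenerate limits of one sequence under positive affine normalizations have the same type \citep[Proposition~0.2]{R87}. Theorem~\ref{thm:rigid} therefore applies to $(f+e,g)$.

It shows that $f$ and $g$ are continuous, so the monotone functions $f_n,g_n$ converge locally uniformly and $f(1)=g(1)=0$. Thus $(f,g)$ is $(ch_\xi,c'h_\xi)$ or $(c'h_\xi,ch_\xi)$, where $\xi$, $c$ and $c'$ depend only on $H$ and $c+c'>0$.

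If only one pair occurs as a subsequential limit, then \eqref{eq:cond} holds. Suppose that $c\ne c'$ and both occur. The bounded sequence $f_n(2)/h_\xi(2)$ then has exactly the limit points $c$ and $c'$, so it passes from near $c$ to near $c'$ in one step infinitely often. Hence, along some subsequence,
\[
(f_n,g_n)\to(ch_\xi,c'h_\xi)\qquad\text{and}\qquad(f_{n+1},g_{n+1})\to(c'h_\xi,ch_\xi).
\]
By definition,
\[
f_{n+1}(x)=\frac{a_n}{a_{n+1}}\Bigl\{f_n\Bigl(\frac{nx}{n+1}\Bigr)-f_n\Bigl(\frac n{n+1}\Bigr)\Bigr\},
\]
and likewise for $g$. Adding the two identities shows that $a_n/a_{n+1}\to1$ along the subsequence. The first identity then gives $c=c'$, a contradiction. This proves \eqref{eq:cond}, and we have seen that $H$ is a translate of the law in \eqref{eq:limit}.
\end{proof}

\section{Proofs for Section~\ref{sec:rigid}}\label{app:rigid}

\begin{proof}[Proof of Proposition~\ref{prop:selfsim}]
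Write $H=H_1$ and $H_\lambda=H\circ T_\lambda$, with $T_\lambda$ increasing and affine. The support of every $R_\lambda$ has the same endpoints,
\[
\ell=f(\infty)+g(\infty)<\omega\coloneqq f(0+)+g(0+).
\]
So $T_\lambda$ fixes each finite endpoint.

\emph{Step 1: there is no atom at $\ell$.} Suppose $\ell$ is finite. Then $R_\lambda=\ell$ exactly when $f(E_1/\lambda)=f(\infty)$ and $g(E_2/\lambda)=g(\infty)$. Each of the sets $\{f=f(\infty)\}$ and $\{g=g(\infty)\}$ is empty or a half-line, so $H_\lambda(\ell)=H(\ell)^\lambda$. But also $H_\lambda(\ell)=H(\ell)<1$, so $H(\ell)=0$. Whether or not $\ell$ is finite, Lemma~\ref{lem:lower} now gives
\begin{equation}\label{eq:ratio}
\lim_{r\downarrow\ell}\frac{\log H(T_\lambda r)}{\log H(r)}=\lambda .
\end{equation}

\emph{Step 2: the $T_\lambda$ lie in a one-parameter group.} If an endpoint is finite, call it $r_0$, choosing $\ell$ when $\ell$ is finite. Put $\Phi_s(r)\coloneqq r_0+e^s(r-r_0)$. Every $T_\lambda$ has this form.

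If both endpoints are infinite, put $\Phi_s(r)\coloneqq r+s$. Again every $T_\lambda$ has this form. Otherwise some $T_\lambda$ has a unique fixed point, and $T_\lambda r-r$ has opposite signs on the two sides of it. But $H\circ T_\lambda-H$ never changes sign, because $R_\lambda$ is nondecreasing in $\lambda$. So $H\circ T_\lambda=H$ on one of the two open half-lines. The iterates $T_\lambda^jr$, $j\in\mathbb{Z}$, of any point there approach both ends of the half-line. Hence $H$ is constant on it, with value $0$ or $1$. This makes an endpoint finite, a contradiction.

\emph{Step 3: the parameter is linear in $\log\lambda$.} Write $T_\lambda=\Phi_{s(\lambda)}$. Let $\Sigma$ be the set of $s$ for which
\[
\chi(s)\coloneqq\lim_{r\downarrow\ell}\frac{\log H(\Phi_sr)}{\log H(r)}
\]
exists in $(0,\infty)$. We have $\Phi_s\Phi_{s'}=\Phi_{s+s'}$, and $\Phi_sr\downarrow\ell$ as $r\downarrow\ell$. So $\Sigma$ is a subgroup of $\R$ and $\log\chi$ is additive on it. It is also monotone, since $H$ is. A monotone additive function on a subgroup of $\R$ is linear. By \eqref{eq:ratio}, $\chi(s(\lambda))=\lambda$, and therefore $s(\lambda)=-\kappa\log\lambda$ for some $\kappa\ne0$ that depends only on $H$.

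If an endpoint is finite, subtract $r_0$ from $f$, and put $\xi\coloneqq\kappa$ and $\Theta_\lambda r\coloneqq\lambda^\xi r$. If not, put $\xi\coloneqq0$, $\sigma\coloneqq\kappa$ and $\Theta_\lambda r\coloneqq r+\sigma\log\lambda$. In both cases $R_\lambda\eqL\Theta_\lambda R_1$. Since $R_\lambda$ is nondecreasing in $\lambda$, we get $\xi>0$ when $r_0=\ell$, $\xi<0$ when $r_0=\omega$, and $\sigma>0$ in the remaining case.

\emph{Step 4: passing to $Y_x$.} The sum $E_1+E_2$ has density $xe^{-x}$ and is independent of the uniform variable $E_1/(E_1+E_2)$. For $\mu>0$ and bounded continuous $u$, the identity $R_{\lambda\mu}\eqL\Theta_\mu R_\lambda$ therefore gives
\[
\int_0^\infty\lambda^2xe^{-\lambda x}\,\E u(Y_{x/\mu})\,dx=\int_0^\infty\lambda^2xe^{-\lambda x}\,\E u(\Theta_\mu Y_x)\,dx\qquad\text{for all }\lambda>0 .
\]
Both expectations are continuous in $x$, by bounded convergence, since $f$ and $g$ have countably many jumps. By uniqueness of Laplace transforms they agree for every $x$. Taking $x=1$ gives $Y_{1/\mu}\eqL\Theta_\mu Y$, as claimed. The same uniqueness shows that the laws of the $R_\lambda$, and hence $H$, determine $\Law(Y)$.
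\end{proof}

The next proof needs the following theorem of \citet{C36}.

\begin{lem}\label{lem:cramer}
If the sum of two independent real random variables is normal, then each of them is normal or constant.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:curved}]
Replace $f(y)$ by $\min\{f(y-),f(y+)\}$. Set $f(0)\coloneqq f(0+)\in(-\infty,\infty]$, and set $f\coloneqq\infty$ on $(-\infty,0)$. Do the same for $g$, and set $k(0)\coloneqq k(0+)$. The new functions are lower semicontinuous and give the same $\Law(Y_x)$. The conclusions for them imply the conclusions for the original functions.

\emph{Step 1: minimizers.} By Fubini's theorem,
\begin{equation}\label{eq:above}
f(y)+g(z)\ge k(y+z)
\end{equation}
for almost every $(y,z)\in(0,\infty)^2$. At each point of $[0,\infty)$, each of $f$ and $g$ equals one of its one-sided limits. So \eqref{eq:above} holds on all of $[0,\infty)^2$. Since $\essinf Y_x=k(x)$, lower semicontinuity gives, for each $x>0$, numbers $\varphi(x),\psi(x)\ge0$ with
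\[
\varphi(x)+\psi(x)=x,\qquad f(\varphi(x))+g(\psi(x))=k(x).
\]
Define
\begin{align*}
A_x(h)&\coloneqq f(\varphi(x)+h)-f(\varphi(x))-k'(x)h,\\
B_x(h)&\coloneqq g(\psi(x)+h)-g(\psi(x))-k'(x)h .
\end{align*}
When $\varphi(x)+h\ge0$, \eqref{eq:above} gives $A_x(h)\ge k(x+h)-k(x)-k'(x)h$. As $k$ is strictly convex, $A_x(h)>0$ for all $h\ne0$. The same holds for $B_x$.

Let $x_1<x_2$. Nonnegativity of $A_{x_1}$ and $A_{x_2}$ gives
\[
k'(x_1)\{\varphi(x_2)-\varphi(x_1)\}\le f(\varphi(x_2))-f(\varphi(x_1))\le k'(x_2)\{\varphi(x_2)-\varphi(x_1)\}.
\]
So $\varphi$ is nondecreasing, and likewise $\psi$. Their sum is the identity, so both are $1$-Lipschitz. Summing the last display over fine partitions gives
\begin{equation}\label{eq:stieltjes}
f(\varphi(x_2))-f(\varphi(x_1))=\int_{x_1}^{x_2}k'\,d\varphi .
\end{equation}
After integration by parts, this becomes
\begin{equation}\label{eq:A}
A_x\bigl(\varphi(x+t)-\varphi(x)\bigr)=\int_x^{x+t}k''(s)\{\varphi(x+t)-\varphi(s)\}\,ds\qquad(t>-x).
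\end{equation}
The same formulas hold for $g$, $\psi$ and $B_x$.

\emph{Step 2: $\varphi'$ takes at most two values.} Fix $x$ at which $\vartheta\coloneqq\varphi'(x)$ exists. We claim that
\begin{equation}\label{eq:second}
\lim_{h\to0}\frac{A_x(h)}{h^2}=\frac{k''(x)}{2\vartheta}\in(0,\infty].
\end{equation}
If $\vartheta>0$, each small $h$ equals $\varphi(x+t)-\varphi(x)$ for some $t\sim h/\vartheta$. The right side of \eqref{eq:A} is $k''(x)\vartheta t^2/2+o(t^2)$, which gives \eqref{eq:second}. If $\vartheta=0$, fix $N>0$ and put $\tilde x=x+Nh$. Nonnegativity of $A_x$ and $A_{\tilde x}$ gives
\[
A_x(h)\ge\{k'(\tilde x)-k'(x)\}\{\varphi(x)+h-\varphi(\tilde x)\}=(N+o(1))\,k''(x)h^2 .
\]
Since $N$ is arbitrary, \eqref{eq:second} follows. Together with its analogue for $B_x$, it yields
\[
\frac{f(\varphi(x)+h)+g(\psi(x)-h)-k(x)}{h^2}=\frac{A_x(h)+B_x(-h)}{h^2}\to\frac{k''(x)}{2\vartheta(1-\vartheta)} .
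\]

The numerator is lower semicontinuous on the compact interval $[-\varphi(x),\psi(x)]$ and positive for $h\ne0$. It is therefore bounded away from zero outside any neighborhood of $0$. Let $L(x,\epsilon)$ be the Lebesgue measure of $\{y:f(y)+g(x-y)\le k(x)+\epsilon\}$. We conclude that
\[
\lim_{\epsilon\downarrow0}\frac{L(x,\epsilon)^2}{\epsilon}=\frac{8\vartheta(1-\vartheta)}{k''(x)} .
\]
By hypothesis, $L(x,\epsilon)=x\Pr(V\le\epsilon x^\xi)$ for \emph{every} $x>0$, and $x^{2+\xi}k''(x)=C$. So the limit in \eqref{eq:theta} exists, and $\theta=\varphi'(x)$ solves \eqref{eq:theta} wherever the derivative exists. Let $\theta_0\le1/2$ be the smaller root. Then $\varphi'\in\{\theta_0,1-\theta_0\}$ almost everywhere. The same formula for $L$ shows that, as $\epsilon\downarrow0$,
\begin{equation}\label{eq:uniform}
\frac{L(x,\epsilon)^2}{\epsilon}\to\frac{8\theta_0(1-\theta_0)}{k''(x)}\qquad\text{uniformly on compact subsets of }(0,\infty).
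\end{equation}

\emph{Step 3: $\varphi'$ takes only one value.} Suppose that $\theta_0<1/2$ and that $\varphi'$ takes both values, at $x'$ and $x''$. For small $\delta>0$, the continuous function $x\mapsto\varphi(x+\delta)-\varphi(x)-\delta/2$ has opposite signs at $x'$ and $x''$. So there are $\delta_j\downarrow0$ and $x_j\to x_*>0$ with
\begin{equation}\label{eq:half}
\varphi(x_j+\delta_j)-\varphi(x_j)=\psi(x_j+\delta_j)-\psi(x_j)=\delta_j/2 .
\end{equation}
For $x=x_j+\delta_jt$ and $y=\varphi(x_j)+\delta_jh$ we have
\begin{equation}\label{eq:excess}
\begin{split}
f(y)+g(x-y)-k(x)={}&A_{x_j}(\delta_jh)+B_{x_j}(\delta_j(t-h))\\
&-\{k(x)-k(x_j)-k'(x_j)\delta_jt\}.
\end{split}
\end{equation}

First let $\theta_0=0$. Take $t=1/2$ and $0\le h\le1/2$. By \eqref{eq:A} and \eqref{eq:half}, the right side of \eqref{eq:excess} is at most $K\delta_j^2$, with $K$ independent of $j$ and $h$. So $L(x_j+\delta_j/2,K\delta_j^2)\ge\delta_j/2$, contrary to \eqref{eq:uniform}.

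Now let $\theta_0>0$. Then $\varphi$ and $\psi$ are bi-Lipschitz bijections of $(0,\infty)$. By \eqref{eq:stieltjes}, $f'=k'\circ\varphi^{-1}$ and $g'=k'\circ\psi^{-1}$, so $f$ and $g$ are convex. Put
\[
\varphi_j(t)\coloneqq\{\varphi(x_j+\delta_jt)-\varphi(x_j)\}/\delta_j .
\]
Along a subsequence, $\varphi_j$ converges locally uniformly on $\R$ to a function $\varphi_*$ whose difference quotients lie in $[\theta_0,1-\theta_0]$. The inverses converge locally uniformly too. We have $\varphi_*(0)=0$ and, by \eqref{eq:half}, $\varphi_*(1)=1/2$. Let $\psi_*(t)\coloneqq t-\varphi_*(t)$ and
\[
f_*(h)\coloneqq\int_0^h\varphi_*^{-1}(s)\,ds,\qquad g_*(h)\coloneqq\int_0^h\psi_*^{-1}(s)\,ds .
\]
Both functions are strictly convex and at least $h^2/2$. We have
\[
A_{x_j}(\delta_jh)=\delta_j\int_0^h\bigl\{k'(x_j+\delta_j\varphi_j^{-1}(s))-k'(x_j)\bigr\}\,ds,
\]
and similarly for $B_{x_j}$. So for fixed $t$, the quantity \eqref{eq:excess} divided by $k''(x_*)\delta_j^2$ converges, locally uniformly in $h$, to
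\[
N_t(h)\coloneqq f_*(h)+g_*(t-h)-t^2/2\ge0 .
\]

The approximating functions are convex, while $N_t$ is strictly convex and tends to infinity with $|h|$. Hence the lengths of their sublevel sets converge. By \eqref{eq:uniform}, the set $\{h:N_t(h)\le\epsilon\}$ has length $\sqrt{8\theta_0(1-\theta_0)\epsilon}$ for all $t\in\R$ and $\epsilon>0$. Integrating this length against $e^{-\epsilon}\,d\epsilon$ gives $\int e^{-N_t}=\sqrt{2\pi\theta_0(1-\theta_0)}$. That is,
\begin{equation}\label{eq:gauss}
\int_\R e^{-f_*(h)}e^{-g_*(t-h)}\,dh=\sqrt{2\pi\theta_0(1-\theta_0)}\;e^{-t^2/2}\qquad(t\in\R).
\end{equation}
By Lemma~\ref{lem:cramer}, $e^{-f_*}$ is a multiple of a normal density. So $f_*$ is quadratic and $\varphi_*$ is affine. Thus $\varphi_*(t)=\psi_*(t)=t/2$ and $f_*(h)=g_*(h)=h^2$. At $t=0$ the left side of \eqref{eq:gauss} is then $\sqrt{\pi/2}$. This forces $\theta_0=1/2$, a contradiction.

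\emph{Step 4: conclusion.} The Lipschitz function $\varphi$ has an almost everywhere constant derivative $\theta$, and $\varphi(0+)=0$. So $\varphi(x)=\theta x$. If $\theta>0$, part 1 is \eqref{eq:stieltjes}. If $\theta=0$, then $f(0)=f(\varphi(x))$ is finite, and part 2 is the inequality $A_x\ge0$. The same reasoning applies to $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
The variable $Y$ is bounded. Put $\mu\coloneqq\E Y$. Taking expectations gives $\int_0^x(f+g)=\mu x^2$, so $f(x)+g(x)=2\mu x$ by monotonicity. Both summands are nonincreasing, so both are Lipschitz. Extend them continuously to $0$ and put
\[
w(x)\coloneqq f(x)-\mu x,\qquad c\coloneqq\mu-\essinf Y,\qquad\alpha_\pm(x)\coloneqq cx\pm w(x).
\]
With $V\coloneqq Y-\essinf Y$, the hypothesis becomes
\begin{equation}\label{eq:alpha}
\alpha_+(xU)+\alpha_-(x(1-U))\eqL xV\qquad(x>0).
\end{equation}
By continuity, $\min_{0\le y\le x}\{\alpha_+(y)+\alpha_-(x-y)\}=0$ for each $x$. Taking $y=x$ and $y=0$ shows that $\alpha_\pm\ge0$.

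We must prove that $\alpha_+\equiv0$ or $\alpha_-\equiv0$. Suppose that neither holds, so that $c>0$. If $\alpha_-$ had no positive zero, the minimum above would always be attained at $y=x$, giving $\alpha_+\equiv0$. The same is true with the signs exchanged. So there are $y_0,z_0>0$ with $\alpha_+(y_0)=\alpha_-(z_0)=0$.

\emph{Step 1: $w$ is differentiable wherever it is nonzero.} We have $w(xU)-w(x(1-U))\eqL x(Y-\mu)$. Second moments give
\[
2\int_0^xw^2-2(w*w)(x)=x^3\,\mathrm{Var}(Y),
\]
where $*$ is convolution on $[0,\infty)$. Since $w=1*w'$ with $w'$ bounded, $w*w=1*1*(w'*w')$, and $w'*w'$ is continuous. So $w*w$ is twice continuously differentiable, and $w^2$ is continuously differentiable. As $w$ is continuous, the claim follows.

\emph{Step 2: local minimum values lie in a null set.} Let
\[
\mathcal N\coloneqq\bigl\{s:\Pr(|V-s|\le\epsilon)/\epsilon\to\infty\text{ as }\epsilon\downarrow0\bigr\}.
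\]
The CDF of $V$ has a finite derivative almost everywhere, so $\mathcal N$ is Lebesgue null. Suppose that $y\mapsto\alpha_+(y)+\alpha_-(x-y)$ has a local minimum, of value $sx$, at a point $y\in(0,x)$ where $w(y)\ne0$ and $w(x-y)\ne0$. By Step 1 its derivative there exists and is zero. So for any $N$ and all small $\epsilon$, the function stays within $\epsilon x$ of $sx$ on $[y-N\epsilon,y+N\epsilon]$. By \eqref{eq:alpha}, $s\in\mathcal N$.

This applies to $x=y_0+z_0$ and $y=y_0$, because $w(y_0)=-cy_0$ and $w(z_0)=cz_0$. Hence $0\in\mathcal N$.

\emph{Step 3: the zeros can be enclosed.} If $\alpha_+$ vanished on $[0,y_0]$, then $\alpha_-(z)=2cz$ there, and \eqref{eq:alpha} with $x=y_0$ would make $V$ uniform on $[0,2c]$. If $\alpha_+$ vanished on $[y_0,\infty)$, the same would follow on dividing \eqref{eq:alpha} by $x$ and letting $x\to\infty$. Either conclusion contradicts $0\in\mathcal N$. The same argument applies to $\alpha_-$. So there are $0<y_1<y_0<y_2$ and $0<z_1<z_0<z_2$ with
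\[
\eta\coloneqq\min\{\alpha_+(y_1),\,\alpha_+(y_2),\,\alpha_-(z_1),\,\alpha_-(z_2),\,cy_1,\,cz_1\}>0 .
\]

\emph{Step 4: $\mathcal N$ contains an interval.} For $y_0+z_0\le x\le y_2+z_2$ let
\[
K(x)\coloneqq\min\{\alpha_+(y)+\alpha_-(z):y\in[y_1,y_2],\ z\in[z_1,z_2],\ y+z=x\}.
\]
The admissible $y$ form a nonempty interval whose endpoints depend continuously on $x$, so $K$ is continuous. Also $K(y_0+z_0)=0$ and $K(y_2+z_2)\ge\eta$. Hence every $s$ with $0<s<\eta/(y_2+z_2)$ equals $K(x)/x$ for some $x$, and for that $x$ we have $K(x)<\eta$.

By the choice of $\eta$, a minimizing pair $(y,z)$ then lies in $(y_1,y_2)\times(z_1,z_2)$. It satisfies $w(y)=\alpha_+(y)-cy<0$ and $w(z)=cz-\alpha_-(z)>0$. Step 2 gives $s\in\mathcal N$. So the null set $\mathcal N$ contains an interval, which is impossible.
\end{proof}

\section{Proofs for Section~\ref{sec:round}}\label{app:round}

Let $J\coloneqq\lceil\log_\rho X\rceil$ and $J_i\coloneqq\lceil\log_\rho X_i\rceil$, so that $S_n=J_{(n)}-J_{(1)}+1$. The next lemma contains most of the necessity proof.

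\begin{lem}\label{lem:bounded}
If $d_{\mathrm{TV}}(S_n,\lceil b_n+\sigma G_1\rceil)\to0$, then $J$ is bounded below or bounded above.
\end{lem}
\begin{proof}
We use the notation of Appendix~\ref{app:size} for the inputs $e^{J_i}$, with $a_n=1$. Then $W_n=S_n-1$, and $d_n$, $f_n$ and $g_n$ are integer-valued. Since $S_n-b_n$ is tight, Lemma~\ref{lem:compact} applies. Let $(f,g)$ be any subsequential limit of $(f_n,g_n)$. Both functions are integer-valued at their continuity points.

\emph{Step 1: $f$ or $g$ is constant.} Along the subsequence, $\lceil b_{\lfloor\lambda n\rfloor}-1-d_n+\sigma G_1\rceil\Longrightarrow R_\lambda$. The shifts must be bounded, so $R_\lambda\eqL\lceil b(\lambda)+\sigma G_1\rceil$ for some real $b(\lambda)$. That is,
\[
H_\lambda(r)=\exp\{-e^{(b(\lambda)-r)/\sigma}\}\qquad(r\in\mathbb{Z}).
\]
The ratio $\log H_\lambda(r)/\log H_1(r)$ does not depend on $r\in\mathbb{Z}$, so by Lemma~\ref{lem:lower} it equals $\lambda$. Substituting $H_\lambda(r)=H_1(r)^\lambda$ in \eqref{eq:sandwich} and letting $\lambda\to\infty$ gives $H_1(r)=e^{-D(r)}$.

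Let $\Omega_r\coloneqq\{(x,y):f(x)+g(y)\le r\}$, and choose $(x_r,y_r)$ in its closure with $x_r+y_r=D(r)$. The quadrant $(x_r,\infty)\times(y_r,\infty)$ lies in $\Omega_r$, and $(E_1,E_2)$ falls in it with probability $e^{-D(r)}=H_1(r)$. So the quadrant and $\Omega_r$ differ by a null set.

Suppose that neither function is constant. Then $f$ takes integer values $i<i'$ on open intervals $I_1,I_1'$, and $g$ takes integer values $j<j'$ on open intervals $I_2,I_2'$. Let $r=\max\{i'+j,\,i+j'\}$. Then $\Omega_r$ contains $I_1'\times I_2$ and $I_1\times I_2'$, so $I_1'\subset(x_r,\infty)$ and $I_2'\subset(y_r,\infty)$. Hence $I_1'\times I_2'\subset\Omega_r$. This is false, because $i'+j'>r$.

\emph{Step 2: the constant side does not change.} The largest atom of $\lceil b+\sigma G_1\rceil$ has mass at most some $p<1$ that does not depend on $b$. Choose $N>1$ with $\Pr(1/N<E_1<N)^2>p$. Then no subsequential limit has both $f$ and $g$ constant on $(1/N,N)$. So for large $n$, the functions $f_n$ and $g_n$ are not both constant there.

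Call $n$ \emph{right-flat} if $f_n$ vanishes on $[1/(2N),2N]$, and \emph{left-flat} if $g_n$ does. By Step 1 and integrality, every large $n$ is right-flat or left-flat. If $n$ is flat on one side and $n+1$ on the other, then $f_n$ and $g_n$ are both constant on $(1/N,N)$, which we have excluded for large $n$. So either all large $n$ are left-flat or all are right-flat.

In the first case, $q_-$ is constant on each of the overlapping intervals $[1/(2Nn),2N/n]$ for large $n$. It is then constant near $0$, so $J$ is bounded below. In the second case, $J$ is bounded above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Put $\tau_k\coloneqq\Pr(J>k)=\Pr(X>\rho^k)$. Condition 1 says that $J$ is bounded below and $\tau_{k+1}/\tau_k\to e^{-1/\sigma}$. Condition 2 says the same of $-J$. Replacing $J$ by $-J$ does not change $S_n$. So, by Lemma~\ref{lem:bounded}, we may assume in both directions that $J$ is bounded below. Then $J_{(1)}$ equals a fixed integer with probability tending to one. It remains to show that
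\begin{equation}\label{eq:maxround}
d_{\mathrm{TV}}(J_{(n)},\lceil b_n'+\sigma G_1\rceil)\to0\text{ for some }b_n'
\end{equation}
if and only if $\tau_{k+1}/\tau_k\to e^{-1/\sigma}$.

Assume \eqref{eq:maxround}. Then $J$ is unbounded above, since the atoms of $\lceil b_n'+\sigma G_1\rceil$ have mass bounded away from $1$. Also
\[
\sup_{k\in\mathbb{Z}}\bigl|(1-\tau_k)^n-\exp\{-e^{(b_n'-k)/\sigma}\}\bigr|\to0 .
\]
Let $k\to\infty$ with $n=\lfloor1/\tau_k\rfloor$. Then $n\tau_k\to1$, so $e^{(b_n'-k)/\sigma}\to1$. The same display at $k+1$ gives $n\tau_{k+1}\to e^{-1/\sigma}$, as required.

Conversely, assume that $\tau_{k+1}/\tau_k\to e^{-1/\sigma}$. Let $k_n\coloneqq\min\{k:\tau_k\le1/n\}$. Then $n\tau_{k_n}$ lies in $(\tau_{k_n}/\tau_{k_n-1},1]$, so it is bounded away from zero. Put $b_n'\coloneqq k_n+\sigma\log(n\tau_{k_n})$. For each fixed $i\in\mathbb{Z}$,
\begin{align*}
\Pr(J_{(n)}\le k_n+i)&=\exp\{-n\tau_{k_n}e^{-i/\sigma}\}+o(1)\\
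&=\Pr(\lceil b_n'+\sigma G_1\rceil\le k_n+i)+o(1).
\end{align*}
Both variables are integer-valued and $\lceil b_n'+\sigma G_1\rceil-k_n$ is tight, so \eqref{eq:maxround} follows.
\end{proof}

\end{document}
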